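# Asymptotic equivalence for irregularly sampled and noisy Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square integrable Lévy process is observed at deterministic times in $[0,T]$, $T\to\infty$, with i.i.d. additive errors of standard deviation $\delta$. We determine when these data are asymptotically equivalent, in Le Cam's sense, to the continuous and error-free record of the path. The parameter is the Lévy density on a compact interval not containing $0$, where it is bounded below and has Sobolev regularity $a\ge2$. The other characteristics of the process and the law of the errors are known. For compound Poisson processes with bounded Lévy density, and for processes with a Brownian part, we obtain a necessary and sufficient condition valid for every sampling scheme and every $\delta$, provided the errors have all moments and finite Fisher information. For pure jump processes of Gamma or stable type, we obtain one for regular sampling and Gaussian errors with bounded $\delta$. For instance, in the compound Poisson case with step $\Delta$ and fixed $\delta>0$, equivalence holds if and only if $\Delta\,T^{5/(4a+2)}\ln T\to0$.

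**Keywords.** Le Cam distance. Lévy processes. Irregular sampling. Noisy observations. Loss of information.

## 1. Introduction

The jumps of a Lévy process $(L_t)$ are rarely observed directly. A common model for the available data is

$$U_k=L_{t_k}+\delta\varepsilon_k,\qquad 0<t_1<\dots<t_n=T. \tag{1}$$

Comte and Genon-Catalot (2010) ask how small $\delta$, and how regular the times, must be for a procedure designed for clean data to remain valid. They give sufficient conditions for Fourier estimators of the Lévy density to keep their rates, treating noise and irregularity separately. At high frequency with step $\Delta$, they take $\delta=\Delta^4$ or $\delta=\Delta^3$. Later, Vetter (2014) showed that the distribution function of the Lévy measure can be estimated under noise by a form of pre-averaging, and Kappus (2015) obtained minimax rates for irregular sampling without noise.

We consider the same question for all procedures at once: when can every decision problem with bounded loss be solved as well from (1) as from the whole path on $[0,T]$? This is asymptotic equivalence in the sense of Le Cam. The closest result is due to Mariucci (2016), who builds on Brown *et al.* (2004). She proves equivalence with continuous observation, and with Gaussian white noise, for regular sampling without noise, under conditions that include $n\Delta^2\to0$. Duval and Hoffmann (2011) compute the information lost through sampling in a parametric compound Poisson model. Reiß (2011) proves an equivalence for noisy data when the parameter is the volatility. We know of no equivalence or non-equivalence result for a Lévy density in model (1).

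We give necessary and sufficient conditions when the Lévy density is unknown on a compact interval away from $0$, with regularity $a\ge2$, and the rest of the model is known. Put $m=T^{1/(2a+1)}$, and let $N(s,t)$ be the number of sampling times between $s$ and $t$. Under the assumptions of Section 2, for a compound Poisson process with bounded Lévy density, equivalence holds if and only if

$$\frac1T\iint_{|s-t|\le1}\min\Big(1,\frac{\delta^2m^2}{N(s,t)}\Big)\,ds\,dt=o(m^{-1/2}).$$

Nothing is assumed on the times, and $\delta$ may stay fixed or grow. The integrand measures the information lost at frequency $m$ when the level between two jumps, at $s$ and $t$, must be recovered from $N(s,t)$ noisy values. We obtain a similar criterion in the presence of a Brownian part. For regular sampling and Gaussian noise, we also find how the threshold depends on the activity of the small jumps.

The tolerance $m^{-1/2}$ is the smallest relative change of variance that can be detected in $m$ Gaussian coordinates. Related phenomena appear in work on the value of additional observations (Le Cam (1974), Low and Zhou (2007), Axelrod *et al.* (2024)). Our proofs reduce equivalence to two-sided bounds on a conditional variance, and then establish these bounds in model (1). The passage from local to global statements uses the sample splitting of Nussbaum (1996).

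Section 2 lists the assumptions. Sections 3 and 4 state the results for regular and for arbitrary sampling. Section 5 gives the reduction to conditional variances, and Section 6 some concluding remarks. Proofs are in Section 7, and three auxiliary lemmas are in the Appendix.

## 2. Notations and preliminary assumptions

We write $\|f\|$ for the $\mathbb L^2$ norm and $f^*$ for the Fourier transform. Fix a compact interval $K$ of positive length with $0\notin K$, and a Lévy density $\nu_0$.

**(H1)** $\nu_0$ is bounded outside every neighbourhood of $0$, positive and $C^\infty$ on $K$, and $\int x^2\nu_0(x)dx<\infty$.

**(H2)** For some $a\ge2$, $R>0$ and $0<c_0<\min_K\nu_0$, the parameter set is
$$\mathcal F=\Big\{\nu:\ \nu=\nu_0\text{ off }K,\ \ \nu\ge c_0\text{ on }K,\ \ \int(1+u^2)^a|(\nu-\nu_0)^*(u)|^2du\le R\Big\}.$$

**(H3)** The $\varepsilon_k$ are i.i.d. and independent of $L$. Their law is fixed and centered, with unit variance, moments of all orders and finite Fisher information for location.

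Under $\nu$, the process $L$ is the sum of a compound Poisson process with Lévy density $\nu1_K$ and an independent Lévy process of fixed law. The latter has Lévy density $\nu_01_{K^c}$ and Brownian variance $\sigma^2\ge0$.

The times $t_k$ and the level $\delta\ge0$ are known and may depend on $n$, and $T=t_n\to\infty$. We set
$$m=T^{1/(2a+1)},\qquad\gamma=\delta^2m^2,\qquad N(s,t)=\#\{k: t_k\text{ is strictly between }s\text{ and }t\}.$$
Double integrals in time are over $[0,T]^2$. The constants $c,C>0$ depend neither on $n$ nor on $\nu$, and $n$ is tacitly large.

The deficiency of an experiment $(P_\nu)$ with respect to $(P'_\nu)$ is $\inf_\Pi\sup_\nu\|\Pi P_\nu-P'_\nu\|_{TV}\in[0,1]$, where $\Pi$ ranges over Markov kernels. The Le Cam distance is the larger of the two deficiencies.

Let $\mathcal E_n$ be the experiment (1) and $\mathcal C_n$ the observation of $(L_t)_{t\le T}$, both indexed by $\mathcal F$. We denote their Le Cam distance by $D_n$. As $\mathcal E_n$ is a randomization of $\mathcal C_n$, $D_n$ is the deficiency of $\mathcal E_n$ with respect to $\mathcal C_n$. By sufficiency, $\mathcal C_n$ is equivalent to the observation of a Poisson measure on $K$ with intensity $T\nu$.

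## 3. Equivalence in the case of a regular sampling interval

Let $t_k=k\Delta$. The small jumps enter through the two functions
$$\rho(u)=\int\min(1,u^2x^2)\nu_0(x)dx,\qquad F(u)=\int\ln(1+u^2x^2)\nu_0(x)dx.$$
For necessity we use the following assumption.

**(H4)** For some $\alpha\in[0,2)$ and $x_0>0$, we have $\nu_0(x)\le C|x|^{-1-\alpha}$ for $|x|\le x_0$ and $\nu_0(x)\ge cx^{-1-\alpha}$ for $0<x\le x_0$.

**Theorem 3.1.** *Assume (H1)-(H2), $\sigma=0$, standard Gaussian $\varepsilon_k$ and bounded $\delta$. Then $D_n\to0$ if*
$$\Delta\,m^{1/2}\rho(m)\to0\qquad\text{and}\qquad\delta^2\Delta\,m^{5/2}F(m^{5/4})\to0. \tag{2}$$
*Under (H4), condition (2) is also necessary.*

**Example 1.** Gamma, variance Gamma and bilateral Gamma densities $\nu_0$ satisfy (H4) with $\alpha=0$. Then $\rho(u)\asymp\ln u$ and $F(u)\asymp\ln^2u$.

**Example 2.** Tempered stable densities satisfy (H4) with $\alpha>0$. Then $\rho(u)\asymp F(u)\asymp u^\alpha$.

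Table 1 collects the thresholds. Its first and last lines are derived in Section 4, and hold under (H3) for any $\delta$.

| Process | Sampling condition | Noise condition |
|---|---|---|
| Compound Poisson, bounded $\nu_0$ | $\Delta m^{1/2}\to0$ | $\delta^2\Delta\, m^{5/2}\ln m\to0$ |
| Gamma type, $\alpha=0$ | $\Delta m^{1/2}\ln m\to0$ | $\delta^2\Delta\, m^{5/2}\ln^2m\to0$ |
| Stable type, $0<\alpha<2$ | $\Delta m^{\alpha+1/2}\to0$ | $\delta^2\Delta\, m^{5(2+\alpha)/4}\to0$ |
| Brownian part, $\sigma>0$ | $\Delta m^{5/2}\to0$ | $\delta^2\Delta\, m^{5}\to0$ |

TABLE 1. In each line, $D_n\to0$ if and only if both conditions hold.

## 4. Equivalence in the case of irregular sampling

The times and the noise level are now arbitrary.

**4.1. Compound Poisson processes.** Let $w(s,t)=\min(1,\gamma/N(s,t))$, with $w(s,t)=1$ if $N(s,t)=0$, and set
$$\Lambda_n=\frac1T\iint_{|s-t|\le1}w(s,t)\,ds\,dt.$$

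**Theorem 4.1.** *Assume (H1)-(H3), $\sigma=0$, and that $\nu_0$ is bounded. Then $D_n\to0$ if and only if $\sqrt m\,\Lambda_n\to0$. If $\sqrt m\,\Lambda_n\to\infty$, then $D_n\to1$.*

**Example 3.** For regular sampling with $(1+\gamma)\Delta\le1/4$,
$$\Lambda_n\asymp\Delta+\Delta\sum_{1\le k\le1/\Delta}\min(1,\gamma/k)\asymp\Delta+\gamma\Delta\ln\frac1{(1+\gamma)\Delta}.$$
Otherwise $\Lambda_n\ge c$. This gives the first line of Table 1. In particular, if $a>2$ and $n\Delta^3\le1$, which is the sampling condition that Comte and Genon-Catalot (2010) combine with $\delta=\Delta^4$, then equivalence holds for any fixed $\delta$.

**Example 4.** Take $t_k-t_{k-1}=k^{-\beta}$ with $0<\beta<1$, a family considered in the same paper, and fix $\delta>0$. The step near time $t$ has order $t^{-\beta/(1-\beta)}$, so
$$c\min(1,m^2n^{-\beta})\le\Lambda_n\le Cm^2\max(n^{-\beta},T^{-1})\ln^2n.$$
Equivalence therefore holds if and only if $\beta>5/(4a+7)$.

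**4.2. Processes with a Brownian part.** Set
$$\Lambda'_n=\frac{m^2}T\iint1\big\{|s-t|\le m^{-2},\ |s-t|\,N(s,t)\le\delta^2\big\}\,ds\,dt.$$

**Theorem 4.2.** *Assume (H1)-(H3) and $\sigma>0$. Then $D_n\to0$ if and only if $\sqrt m\,\Lambda'_n\to0$. If $\sqrt m\,\Lambda'_n\to\infty$, then $D_n\to1$.*

For regular sampling, $\Lambda_n'\asymp\min(1,m^2(\Delta+\delta\sqrt\Delta))$, which gives the last line of Table 1.

**Remark 4.1.** The proofs show that $\Lambda_n\to0$ (respectively $\Lambda_n'\to0$) already yields an estimator with $\mathbb L^2$ error $O_P(T^{-a/(2a+1)})$; see Lemma 7.2. Hence there is a range of designs and noise levels in which the rate of continuous observation is attained while $D_n\to1$.

## 5. Loss of information and Le Cam distance

Let $\xi_1,\dots,\xi_q$ be independent Poisson measures on $K$ with intensity $\nu$, where $T/3\le q\le2T$. A *cell experiment* consists of independent observations $Y_1,\dots,Y_q$, where $Y_i$ is drawn from $\xi_i$ by a kernel that does not depend on $\nu$. Writing $\xi_i(f)=\int f\,d\xi_i$, define
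$$\mathcal L_\nu(f)=\frac1q\sum_{i=1}^q\mathbb E_\nu\mathrm{Var}_\nu\big(\xi_i(f)\mid Y_i\big),\qquad\|f\|_m^2=\|f\|^2+m^{-2}\|f'\|^2.$$
We consider the property
$$\mathcal L_\nu(f)\le\lambda_n\|f\|_m^2\quad\text{for all }\nu\in\mathcal F\text{ and all }f\in H^1(\mathbb R)\text{ supported in }K. \tag{3}$$

For lower bounds, let $K_1$ and $K_2$ be the first and last thirds of $K$. Cut $K_1$ into $d_0=\lfloor c_1m\rfloor$ equal intervals, where $c_1>0$ is a small constant depending only on $\mathcal F$. Fix a smooth nonzero function on $[0,1]$ supported in $(1/3,2/3)$, and let $\varphi_l$ be its rescaled copy on the $l$-th interval, with $\|\varphi_l\|=1$. Put
$$f_l=\varphi_l/\sqrt{\nu_0},\qquad\Gamma_n=\sum_{l\le d_0}\mathcal L_{\nu_0}(f_l).$$

**Proposition 5.1.** *Assume (H1)-(H2) and consider a sequence of cell experiments.*

*(i) If $T-2\le q\le T$ and (3) holds with $\sqrt m\,\lambda_n\to0$, the deficiency with respect to $\mathcal C_n$ tends to $0$.*

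*(ii) Let $q=\lceil T\rceil$. If $\Gamma_n\ge c\sqrt m$, this deficiency is bounded away from $0$. If $\Gamma_n/\sqrt m\to\infty$, it tends to $1$.*

The data (1) do not form a cell experiment. We apply (i) to a less informative experiment, and (ii) to a more informative one.

## 6. Concluding remarks

The class $\mathcal F$ is bounded in $C^{1,1/2}(K)$. By Theorem 2.5 and Example 3.1 of Mariucci (2016), $\mathcal C_n$ is therefore asymptotically equivalent to the white noise model $dy=\sqrt{\nu(x)}\,dx+dW_x/(2\sqrt T)$ on $K$. Our conditions thus also characterize when (1) is equivalent to this model.

Some restrictions remain. Our kernels use the law of the noise and the Lévy density outside $K$, whereas the estimators of Comte and Genon-Catalot (2010) need neither. We do not treat $a<2$, nor irregular sampling of pure jump processes with infinite activity.

## 7. Proofs

### 7.1. A local Gaussian approximation

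Consider a cell experiment and $\nu_*\in\mathcal F$. Let $\psi_1,\dots,\psi_d$ be orthonormal in $\mathbb L^2(K)$, with $\sum_l\psi_l^2\le Cd$ and $d\le T^{1/(2a)}\ln T$. Define $\nu_\theta$ and a symmetric matrix $\mathcal I$ by
$$\sqrt{\nu_\theta}=\sqrt{\nu_*}+\frac1{2\sqrt q}\sum_l\theta_l\psi_l,\qquad v^\top(\mathrm{Id}-\mathcal I)v=\mathcal L_{\nu_*}\Big(\sum_lv_l\psi_l/\sqrt{\nu_*}\Big).$$

**Lemma 7.1.** *Suppose $\mathcal I\ge\mathrm{Id}/2$ and fix $B>0$. On $\{|\theta|^2\le Bm\}$, the cell experiment is at Le Cam distance $o(1)$ from $(\mathcal N(\theta,\mathcal I^{-1}))_\theta$, uniformly in $\nu_*$ and in the kernels.*

*Proof.* Write $\nu_\theta=\nu_*(1+u)^2$. Then $\sup|u|\le C\omega$, where $\omega=\sqrt{md/T}$. Since $a\ge2$, we have $m\le T^{1/5}$ and $d\le T^{1/4}\ln T$, so
$$T\omega^4\to0,\qquad md^3\ln T/T\to0. \tag{4}$$

Let $s_i$ be the vector $(\xi_i(\psi_l/\sqrt{\nu_*}))_l$, centered under $\nu_*$, and let $S_i=\mathbb E_{\nu_*}(s_i\mid Y_i)$. Under $\nu_*$, $\mathrm{Cov}(s_i)=\mathrm{Id}$, hence $\mathcal I=q^{-1}\sum_i\mathrm{Cov}(S_i)$. With $Z_i=1+\xi_i(K)$, we have $|s_i|\le C\sqrt d\,Z_i$ and $|\theta\cdot s_i|/\sqrt q\le C\omega Z_i$.

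The log-likelihood ratio of $\xi_i$ is
$$2\xi_i(\ln(1+u))-\int(2u+u^2)\nu_*=\theta\cdot s_i/\sqrt q+O(\omega^2Z_i).$$
Let $p_i$ be the likelihood ratio of $Y_i$, and $\bar p_i$ the density proportional to $\exp(\theta\cdot S_i/\sqrt q)$, both relative to the law under $\nu_*$. All exponential moments of $Z_i$ are bounded. By conditional Jensen's inequality, both $p_i$ and $\bar p_i$ therefore equal
$$1+\theta\cdot S_i/\sqrt q+O(\omega^2)\quad\text{in }\mathbb L^4, \tag{5}$$
and $1/\bar p_i$ is bounded in $\mathbb L^2$. Their squared Hellinger distance is at most $\mathbb E(p_i-\bar p_i)^2/\bar p_i\le C\omega^4$. By (4), the two product laws are at total variation distance $o(1)$.

Put $\epsilon=1/(m\ln T)$ and adjoin an independent $\zeta\sim\mathcal N(0,\mathrm{Id})$. Replacing its law by $\mathcal N(\sqrt\epsilon\,\theta,\mathrm{Id})$ costs $o(1)$ in total variation. After both replacements, the model is an exponential family with sufficient statistic
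$$V=q^{-1/2}\sum_iS_i+\sqrt\epsilon\,\zeta.$$
So the original experiment is asymptotically equivalent to the observation of $V$ under the original law.

Under that law, (5) and $\mathrm{Cov}_{\nu_*}(S_i)\le\mathrm{Id}$ give $|\mathbb EV-\mathcal I\theta|\le C\sqrt q\,\omega^2$. Cauchy-Schwarz gives
$$\|\mathrm{Cov}(V)-\mathcal I\|_{HS}\le C\omega d+\epsilon\sqrt d,\qquad\mathbb E|S_i|^3\le Cd^{3/2}.$$
By Lemma 8.1, $V$ is within $C(d^3/(T\epsilon))^{1/2}$ of the Gaussian law with the same mean and covariance. These errors tend to $0$ by (4) and the bound on $d$. By Pinsker's inequality, the law of $V$ is within $o(1)$ of $\mathcal N(\mathcal I\theta,\mathcal I)$. □

### 7.2. A preliminary estimator

**Lemma 7.2.** *If (3) holds with $\lambda_n\to0$, there are a constant $B$ and an estimator $\hat\nu$, with values in a finite subset of $\mathcal F$, such that $\sup_\nu\mathbb P_\nu(\|\hat\nu-\nu\|>Bm^{-a})\to0$.*

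*Proof.* Let $\nu,\nu'\in\mathcal F$ and $f=\nu'-\nu$, with $\|f\|\ge m^{-a}$. From $(u/m)^2\le1+|u/m|^{2a}$ we get $\|f\|_m\le C\|f\|$.

Put $A_i=\xi_i(f)-\int f\nu$ and $W_i=\mathbb E_\nu(A_i\mid Y_i)$. The likelihood ratio $\ell_i$ of $\xi_i$, for $\nu'$ against $\nu$, satisfies $\mathbb E_\nu(\ell_i-1)^2=\exp(\int f^2/\nu)-1\le C\|f\|^2$. Moreover
$$\mathbb E_{\nu'}W_i=\|f\|^2-\mathbb E_\nu[(\ell_i-1)(A_i-W_i)].$$
Hence (3) yields $q^{-1}\sum_i\mathbb E_{\nu'}W_i\ge\|f\|^2/2$.

Since $f$ is bounded, $\mathbb E_\nu W_i^2+\mathbb E_\nu W_i^4\le C\|f\|^2$, and so $\mathbb E_{\nu'}W_i^2\le C\|f\|^2$. Let $H_i$ be the Hellinger distance between the two laws of $Y_i$. As $\mathbb E_\nu W_i=0$, Cauchy-Schwarz gives $|\mathbb E_{\nu'}W_i|\le CH_i\|f\|$. Thus $\sum_iH_i^2\ge cT\|f\|^2$, and the Hellinger affinity of the two product laws is at most $e^{-cT\|f\|^2}$.

We conclude by the classical net argument (see Birgé (1983)). The set $\mathcal F$ has an $m^{-a}$-net with at most $e^{Cm}$ points. Let $\hat\nu$ maximize the likelihood $p_{\nu'}$ over the net, and note that $Tm^{-2a}=m$.

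For the net point $\nu_1$ nearest to $\nu$, data processing gives $\mathbb E_\nu(p_\nu/p_{\nu_1})\le e^{Cm}$. So, for $B_1$ large, $p_{\nu_1}\ge e^{-B_1m}p_\nu$ with probability tending to $1$. If $\|\nu'-\nu\|>Bm^{-a}$, Markov's inequality gives
$$\mathbb P_\nu(p_{\nu'}\ge e^{-B_1m}p_\nu)\le e^{B_1m/2-cB^2m}.$$
A union bound with $B$ large ends the proof. □

### 7.3. Proof of Proposition 5.1

*(i)* Split the cells into two groups of $q'=\lfloor q/2\rfloor$ cells. Each group satisfies (3) with $3\lambda_n$. We first work with one group, a fixed $\nu_*\in\mathcal F$, and those $\nu\in\mathcal F$ with $\|\nu-\nu_*\|\le Bm^{-a}$.

Let $(\psi_l)_{l\ge1}$ be the sine basis of $K$, and $\theta_l=2\sqrt{q'}\langle\sqrt\nu-\sqrt{\nu_*},\psi_l\rangle$. By the usual composition estimate, $\sqrt\nu-\sqrt{\nu_*}$ is bounded in $H^a(\mathbb R)$. It is supported in $K$, so its odd periodic extension is also bounded in $H^a$, and $\sum l^{2a}\theta_l^2\le CT$. In addition $\sum\theta_l^2\le Cm$. As $a\ge2$,
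$$\sum_l\big(1+(l/m)^4\big)\theta_l^2\le Cm. \tag{6}$$

Choose $A_n\to\infty$ with $A_n\le\ln T$ and $A_n^2\sqrt m\,\lambda_n\to0$, and let $d=\lfloor A_nT^{1/(2a)}\rfloor$. Deleting the coefficients $l>d$ changes the law of $(\xi_i)$ by at most $\sum_{l>d}\theta_l^2=o(1)$ in squared Hellinger distance.

By (3), $\mathcal I\ge\mathrm{diag}(1-\kappa_l)$, where $\kappa_l=C\lambda_n(1+l^2/m^2)$. Since $(d/m)^2\le A_n^2m^{1/a}\le A_n^2\sqrt m$, we have $\max_l\kappa_l\to0$. Lemma 7.1 thus transforms the data into $\mathcal N(\theta,\mathcal I^{-1})$, up to $o(1)$. Add independent Gaussian noise to reach the covariance $\mathrm{diag}(1-\kappa_l)^{-1}$, and multiply coordinate $l$ by $\sqrt{1-\kappa_l}$. The result has covariance $\mathrm{Id}$. By (6), the squared distance from its mean to $\theta$ is at most
$$\sum_l\kappa_l^2\theta_l^2\le Cm\lambda_n^2\to0.$$
Lemma 7.1, applied with $Y_i=\xi_i$, transforms $\mathcal N(\theta,\mathrm{Id})$ into $q'$ Poisson measures. We have obtained a kernel, depending on $\nu_*$, that maps the group to $q'$ independent Poisson measures of intensity $\nu$. Its error is $o(1)$, uniformly in $\nu_*$ and in $\nu$ near $\nu_*$.

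Now compute the estimator of Lemma 7.2 from the first group, and apply the corresponding kernel to the second group. Up to $o(1)$ in total variation, the output consists of Poisson measures independent of the first group. Compute from this output a new estimator $\hat\nu$, by Lemma 7.2 with $\lambda_n=0$, and use it to transform the first group.

Superposition gives a Poisson measure of intensity $2q'\nu$, up to $o(1)$. Finally add a Poisson measure of intensity $(T-2q')\hat\nu$ on $K$. As $T-2q'\le3$ and $\hat\nu$ is uniformly consistent, we have reproduced $\mathcal C_n$ up to $o(1)$.

*(ii)* We compare Bayes risks, a method also used for deficiency lower bounds by Ray and Schmidt-Hieber (2018). Make the experiment more informative by revealing each $\xi_i$ independently with probability $1/2$. Take $\nu_*=\nu_0$ and $\psi_l=\varphi_l$. The eigenvalues $\iota_l$ of $\mathcal I$ then lie in $[1/2,1]$, and $\sum(1-\iota_l)=\Gamma_n/2$.

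For $|\theta|^2\le2d_0$, the squared $H^a$ norm of $q^{-1/2}\sum\theta_l\varphi_l$ is at most $Cd_0^{2a+1}/T\le Cc_1^{2a+1}$. So $\nu_\theta\in\mathcal F$ if $c_1$ is small. Use the prior $\mathcal N(0,\mathrm{Id})$ conditioned on this ball; the conditioning changes probabilities by $o(1)$. Call an estimator successful if $|\hat\theta-\theta|^2\le d_0/2+\Gamma_n/32$.

In the model $\mathcal N(\theta,\mathcal I^{-1})$ with the unconditioned prior, the posterior is Gaussian with covariance $(\mathrm{Id}+\mathcal I)^{-1}$. By Anderson's lemma, the largest probability of success is
$$\mathbb P\Big(\sum_l\frac{\zeta_l^2}{1+\iota_l}\le\frac{d_0}2+\frac{\Gamma_n}{32}\Big),$$
with i.i.d. standard Gaussian $\zeta_l$. We have $1/(1+\iota)\ge1/2+(1-\iota)/4$. By Chebyshev's inequality, $\sum(1-\iota_l)\zeta_l^2\ge\Gamma_n/4$ with probability tending to $1$. With Lemma 7.1, success therefore has probability at most $\mathbb P(\chi^2_{d_0}\le d_0-\Gamma_n/16)+o(1)$.

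The experiment $\mathcal C_n$ is equivalent to a cell experiment in which only $\xi_q$ is altered, by thinning. It has $\mathcal I=(T/q)\mathrm{Id}$, so its best success probability is $\mathbb P(\chi^2_{d_0}\le d_0+\Gamma_n/16)+o(1)$. The deficiency is thus at least
$$\mathbb P\big(|\chi^2_{d_0}-d_0|\le\Gamma_n/16\big)-o(1),$$
and the central limit theorem gives both claims. □

### 7.4. An upper bound for the loss of information

*Spans.* Let $\eta=m^{-3}$. We use partitions of $(0,T]$ into intervals $I_b=(\tau_{b-1},\tau_b]$, called spans, that end at sampling times. Every span, except possibly the last, has length at least $\eta$ and contains more than $\gamma$ sampling times. Let $b(t)$ be the index of the span containing $t$, let $\bar U_b$ be the mean of the observations in $I_b$, and put $I_b^+=I_{b-1}\cup I_b\cup I_{b+1}$.

*Cells.* Let $\bar w$ be a symmetric function with values in $[0,1]$, equal to $1$ when $|b(s)-b(t)|\le4$. For $z\in(0,1)$, the cells are the intervals $J_i=(z+i-1,z+i]$ contained in $(0,T)$. Put
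$$\beta_i=\iint_{J_i^2}\bar w+\int_{J_i}\big(\bar w(z+i-1,t)+\bar w(z+i,t)\big)dt.$$
By averaging over $z$, we can choose $z$ such that
$$\sum_i\beta_i\le3\iint_{|s-t|\le1}\bar w. \tag{7}$$
Let $Y_i$ consist of the differences between the observations in $J_i$, and let $\xi_i$ record the jump sizes in $K$ during $J_i$. This is a cell experiment, less informative than $\mathcal E_n$, with $T-2\le q\le T$.

*Small jumps.* Let $10\kappa$ be the distance from $0$ to $K$, and write $L=L'+L''$ as follows. For Theorem 4.1, we remove the known drift and take $L''=0$. Otherwise $L'$ is the sum of the jumps larger than $\kappa/100$ in absolute value, and we call a span *long* if its length exceeds $m^{-1/2}$. For Theorem 4.1, no span is called long. In all cases $L'$ is compound Poisson with bounded Lévy density. We write $\tilde{\mathbb E}$ for expectation when this density is doubled.

Fix a cell. A span is *usable* if it lies in the cell and is not long. An index $b$ is *admissible* if $I_{b-2},\dots,I_{b+2}$ are usable. Let $e_i$ be the measure of the set of $t\in J_i$ such that some $I_j$ with $|j-b(t)|\le4$ is long.

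**Lemma 7.3.** *For each admissible $b$, let $\hat J_b$ be a function of $Y_i$ that increases by exactly $x$ when a jump of size $x$ is added to $L$ at a time in $I_b^+$. Then, for $f\in H^1(\mathbb R)$ supported in $K$,*
$$\mathbb E\,\mathrm{Var}(\xi_i(f)\mid Y_i)\le C\|f\|_m^2\Big(\frac1m+\beta_i+e_i+\sum_b|I_b^+|\,\tilde{\mathbb E}\min(1,m^2\hat J_b^2)\Big).$$

*Proof.* Select an admissible $b$ if $|\bar U_{b+1}-\bar U_{b-1}|>5\kappa\ge|\bar U_b-\bar U_{b-2}|$. We bound the mean squared error of $\hat A=\sum_{b\text{ selected}}f(\hat J_b)$.

Let $G$ be the event that the mean noise in every usable span is at most $m^{-2/3}$ in absolute value, and that $L''$ oscillates by at most $\kappa$ over any three consecutive usable spans. The cell has at most $m^3$ usable spans. By Rosenthal's inequality, each mean noise has $p$-th moment at most $C_pm^{-p}$ for every $p$. For $v>0$, $\ln\mathbb Ee^{\pm vL''_1}\le Ce^{v\kappa/100}$. The exponential maximal inequality with $v=50\ln m/\kappa$ gives
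$$\mathbb P\Big(\sup_{s\le3m^{-1/2}}|L''_s|>\kappa/2\Big)\le Cm^{-25}.$$
Hence $\mathbb P(G^c)\le Cm^{-22}$.

Let $Z$ be the number of jumps of $L'$ in the cell. We have $|\hat A-\xi_i(f)|\le(m^3+Z)\|f\|_\infty$ and $\|f\|_\infty^2\le m\|f\|_m^2$. So $G^c$ contributes at most $C\|f\|_m^2/m$.

On $G$, a difference $|\bar U_{b+1}-\bar U_{b-1}|>5\kappa$ over usable spans forces a jump of $L'$ in $I_b^+$. Assign each selected $b$ to one such jump. Call a jump $(t,x)$ of $L'$ *isolated* if the spans with $|j-b(t)|\le4$ exist, are usable and contain no other jump of $L'$.

For an isolated jump with $x\in K$, the difference above exceeds $5\kappa$ at $b=b(t)$ but not at $b=b(t)-2$. Exactly one selected index is therefore assigned to it. For $x\notin K$, we have $f(x)=0$. Thus, on $G$, $|\hat A-\xi_i(f)|$ is at most the sum over the jumps of $L'$ in the cell of
$$Q(t,x)=\sum_{b\text{ admissible}:\ t\in I_b^+}|f(\hat J_b)-f(x)|+2|f(x)|\,1\{(t,x)\text{ is not isolated}\}.$$

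The square of this sum is at most $Z\sum Q^2$. Apply the Mecke formula (Last and Penrose (2017), Theorem 4.1). Adding the jump $(t,x)$ changes $\hat J_b$ into $x+\hat J_b$, and $Z$ into $Z+1\le2^Z$. The weight $2^Z$ changes $\mathbb E$ into a bounded multiple of $\tilde{\mathbb E}$. Integrate in $x$, using the bounded Lévy density of $L'$ and
$$\|f(\cdot+y)-f\|^2\le4\min(1,m^2y^2)\|f\|_m^2.$$
The first part of $Q$ gives the last term of the lemma. A jump at $t$ fails to be isolated only if an endpoint of the cell, a long span or another jump lies within four spans of $t$. The probability of this, integrated in $t$, is at most $C(\beta_i+e_i)$. □

### 7.5. Sufficiency in Theorems 4.1, 4.2 and 3.1

By Proposition 5.1(i), it is enough to prove (3) with $\lambda_n=o(m^{-1/2})$.

**Theorem 4.1.** End each span at the first sampling time at which its length is at least $\eta$ and it contains more than $\gamma$ sampling times. For $s<t$, let $\bar N(s,t)$ count the sampling times in the spans $I_j$ with $b(s)+5\le j\le b(t)-5$. Define $\bar w$ from $\bar N$ as $w$ was defined from $N$. By (7) and Lemma 8.2, $\sum\beta_i\le CT(\Lambda_n+\eta)$. Here $e_i=0$.

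Put $r=m^{-2/3}$. For admissible $b$, let $j\ge b+2$ be the first index such that $I_j$ is not usable or $|\bar U_j-\bar U_{b+2}|>2r$. Let $A_b^+$ be the mean of all observations in the spans $b+2,\dots,\max(b+2,j-2)$. Define $A_b^-$ symmetrically, moving left from $b-2$. Then $\hat J_b=A_b^+-A_b^-$ has the property required in Lemma 7.3, and
$$\hat J_b=(A_b^+-L_{\tau_{b+1}})+(L_{\tau_{b+1}}-L_{\tau_{b-2}})-(A_b^--L_{\tau_{b-2}}). \tag{8}$$

Let $\Omega$ be the event that $G$ holds, that the cell has no jump of absolute size at most $4r$, and that no two of its jumps lie in equal or adjacent spans. Then $\tilde{\mathbb P}(\Omega^c)\le C(r+\beta_i)$.

Fix $t\in I_b^+$. Let $s$ be the first jump time after $\tau_{b+1}$ in the cell, or the right endpoint of the cell if there is none. Suppose $\bar N(t,s)>0$ and $\Omega$ holds. The search for $j$ cannot stop before $b(s)$. It stops by $b(s)+1$, because that span is either unusable or shifted by more than $4r$. So $A_b^+-L_{\tau_{b+1}}$ is one of two averages of pure noise, each over at least $\bar N(t,s)$ observations determined by the path. Therefore
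$$\tilde{\mathbb E}\big[1_\Omega\min(1,m^2(A_b^+-L_{\tau_{b+1}})^2)\mid L\big]\le2\bar w(t,s).$$
This bound is trivial when $\bar N(t,s)=0$. Its expectation is at most $2\bar w(t,z+i)+C\int_{J_i}\bar w(t,s')ds'$.

The last term of (8) is treated in the same way. The middle term is nonzero with probability at most $C|I_b^+|\le C\int_{J_i}\bar w(t,s')ds'$. Integrate over $t\in I_b^+$ and sum over $b$. The sum in Lemma 7.3 is at most $C(r+\beta_i)$, so (3) holds with
$$\lambda_n=C(\Lambda_n+m^{-2/3}).$$

**Theorem 4.2.** End each span at the first sampling time at which its length $h$ and its number $k$ of sampling times satisfy $h\ge\eta$ and $k\min(h,m^{-2})>\delta^2$. Then $k>\gamma$, and the mean noise has variance at most $h$.

Take $\bar w=1\{|b(s)-b(t)|\le4\}$ and $\hat J_b=\bar U_{b+2}-\bar U_{b-2}$, so that $\tilde{\mathbb E}\hat J_b^2\le C\sum_{|j-b|\le2}|I_j|$. Put $g(h)=h\min(1,m^2h)$. Bound each product involving two nearby spans by using the longer of the two. This shows that $\sum_i\beta_i$ and the total of the last terms in Lemma 7.3 are at most $C\sum_bg(|I_b|)$. The same bound holds for $\sum_ie_i$, which is at most nine times the total length of the long spans.

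Each span is the union of three possibly empty intervals: an initial part of length at most $\eta$, a part ending at its last interior sampling time, and a part with no interior sampling time. If $s,t$ both lie in the second part, or both in the third, and $|s-t|\le m^{-2}$, then $|s-t|N(s,t)\le\delta^2$. For the second part this holds because the span had not yet ended.

For any interval $P$, $g(|P|)\le m^2\iint_{P^2}1\{|s-t|\le m^{-2}\}$. Also $g(h_1+h_2+h_3)\le9\sum_j g(h_j)$. Hence $\sum_bg(|I_b|)\le9T(\Lambda'_n+1/m)$, and (3) holds with
$$\lambda_n=C(\Lambda'_n+1/m).$$

**Theorem 3.1.** Use the spans of Theorem 4.1 and $\bar w=1\{|b(s)-b(t)|\le4\}$. All spans but the last have a common length $h\le\eta+(\gamma+1)\Delta$. Since $c\le\rho(m)\le C\min(m^2,F(m^{5/4}))$, condition (2) gives $h\rho(m)=o(m^{-1/2})$. In particular $e_i=0$ and $\sum\beta_i\le CTh$.

Separating the jumps larger than $1/m$ and compensating the others gives a number $\mu$ such that
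$$\tilde{\mathbb E}\min\big(1,m^2(L_{3h}-3h\mu)^2\big)\le Ch\rho(m).$$
Let $A_b^-$ be the best translation equivariant estimator of $L_{\tau_{b-2}}$, in mean square under $\tilde{\mathbb P}$, based on the observations of the cell up to $\tau_{b-2}$. Let $A_b^+$ be the corresponding estimator of $L_{\tau_{b+1}}$ based on those from $\tau_{b+1}$ onwards. Take $\hat J_b=A_b^+-A_b^--3h\mu$.

Let $v_k$ be the error of such an estimator when it uses $k+1$ observations. It is nonincreasing in $k$. So each of the two families of estimators contributes at most $C(h+m^2\Delta\sum_{1\le k\le1/\Delta}v_k)$ to the sum in Lemma 7.3. Apply Lemma 8.3, to $L$ and to its time reversal, with $u=A_nm^{5/4}$ and $A_n\ge1$. Since $F(Au)\le A^2F(u)$ for $A\ge1$, (3) holds with
$$\lambda_n=C\big(m^{-1}+h\rho(m)+A_n^2\delta^2\Delta m^2F(m^{5/4})+A_n^{-2}m^{-1/2}\big).$$
By (2), this is $o(m^{-1/2})$ if $A_n\to\infty$ slowly enough. □

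### 7.6. Necessity in Theorems 4.1, 4.2 and 3.1

Now take the cells $(i-1,i]$, $i\le\lceil T\rceil$, and
$$Y_i=\big(L_i-L_{i-1},\ (U_k-L_{i-1})_{i-1<t_k\le i}\big).$$
This cell experiment is more informative than $\mathcal E_n$. By Proposition 5.1(ii), applied along subsequences, it suffices to bound $\Gamma_n$ from below. We work under $\nu_0$ and use two facts.

First, for $0\le r\le1/m$,
$$\sum_l\|f_l(\cdot+r)-f_l\|^2\ge cm^3r^2. \tag{9}$$
Indeed, at most $C/(mr)$ successive shifts by $r$ move $f_l$ off its support, and the triangle inequality applies. For $c_1$ small, $f_l(x+r)\ne f_l(x)$ implies $x,x+r\in K_1$.

Second, by (H3), shifting one error $\delta\varepsilon_k$ by $r$ costs at most $Cr^2/\delta^2$ in squared Hellinger distance. So there is $c_2\in(0,1]$ with the following property: shifting $k$ errors by at most $r$ each costs at most $1/4$ in total variation, whenever $kr^2\le c_2\delta^2$.

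Let $\pi(ds,dy)=ds\,\nu_0(y)dy$. For $t\le T$, let $\mathcal R_t$ be a possibly empty set of pairs $(s,y)$, with $s$ in the cell of $t$, $y\notin K_1$ and $\pi(\mathcal R_t)\le C$. Let $r=r(t,s)\in[0,1/m]$ satisfy $r^2N(s,t)\le c_2\delta^2$ on $\mathcal R_t$. For a fixed $c_3>0$, put
$$\mathcal R'_t=\{(s,y)\in\mathcal R_t:\ (s,y-r)\in\mathcal R_t,\ \nu_0(y-r)\ge c_3\nu_0(y)\}.$$

**Lemma 7.4.** $\displaystyle\Gamma_n\ge\frac{cm^3}T\int_0^Tdt\int_{\mathcal R'_t}r(t,s)^2\,\pi(ds,dy)$.

*Proof.* Fix a cell, $f=f_l$, and a function $\hat A$ of $Y_i$. Restrict to the event that the cell has exactly one jump $(t,x)$ with $x\in K_1$, and exactly one jump $(s,y)$ in $\mathcal R_t$. By the Mecke formula and $\pi(\mathcal R_t)\le C$,
$$\mathbb E(\xi_i(f)-\hat A)^2\ge c\int dt\int_{K_1}dx\int_{\mathcal R_t}E(t,x,s,y)\,\pi(ds,dy).$$
Here $E(t,x,s,y)$ is the expectation of $(f(x)-\hat A)^2$ when these two jumps replace all jumps in the two regions. The law of the rest of the process depends only on $t$.

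Changing $(x,y)$ to $(x+r,y-r)$ leaves $L_i-L_{i-1}$ unchanged and, for almost all $(s,t)$, shifts only the $N(s,t)$ observations between the two jumps. The two laws of $Y_i$ are thus within $1/2$ in total variation, and
$$E(t,x,s,y)+E(t,x+r,s,y-r)\ge\tfrac14\big(f(x+r)-f(x)\big)^2. \tag{10}$$
Integrate over $(s,y)\in\mathcal R'_t$ and over $x$ with $x,x+r\in K_1$. The change of variables preserves Lebesgue measure, so both terms on the left are controlled by the preceding display. Sum over $l$ and over the cells, and use (9). □

**Theorem 4.1.** Let $\mathcal R_t$ consist of all $(s,y)$ with $s\le T$ in the cell of $t$ and $y\in K_2$. Take $r^2=c_2w(s,t)/m^2$. Lemmas 7.4 and 8.2 give $\Gamma_n\ge cm(\Lambda_n-C\eta)$, which proves the remaining assertions.

**Theorem 4.2.** Let $h(t)$ be the length of the interval
$$\{s\in(t,T]:\ s-t\le m^{-2},\ (s-t)N(t,s)\le\delta^2\}.$$
Then $\Lambda'_n=2m^2T^{-1}\int_0^Th(t)dt$. Restrict to the event that the cell has exactly one jump $(t,x)$ with $x\in K_1$, and that $t$ is at least $m^{-2}$ from its right endpoint. Compare the sizes $x$ and $x+r$, where $r=c_4\sqrt{h(t)}$.

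In the second case, subtract from the Brownian part the function that rises linearly from $0$ to $r$ on $[t,t+h(t)]$ and then stays constant. By the Cameron-Martin formula, this costs at most $1/4$ in total variation if $c_4$ is small. The two paths now differ only on $[t,t+h(t))$, and by at most $r$. As $r^2N(t,t+h(t))\le c_4^2\delta^2$, removing this difference costs at most another $1/4$.

So the analogue of (10) holds. Integrating it and using (9) gives $\Gamma_n\ge cm(\Lambda'_n-Cm^{-2})$, as required.

**Theorem 3.1.** We may assume that $x_0$ is smaller than the distance from $0$ to $K$. For an interval $H\subset(0,1/4)$, take
$$\mathcal R_t=\{(s,y):\ s-t\in H,\ r\le y\le x_0\}$$
for those $t$ such that $t+H$ lies in the cell of $t$ and $r^2N(s,t)\le c_2\delta^2$ throughout. Take $\mathcal R_t=\emptyset$ for the other $t$. Here $r$ depends only on $s-t$.

By (H4), $\mathcal R_t'$ contains the pairs of $\mathcal R_t$ with $y\ge2r$, and both $[r,x_0]$ and $[2r,x_0]$ have $\nu_0$-mass of order $\rho(1/r)$. Suppose that $\int_H\rho(1/r)\le C$ and that a fixed proportion of the times $t$ is retained. Lemma 7.4 then gives
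$$\Gamma_n\ge cm^3\int_Hr^2\rho(1/r). \tag{11}$$

If the first condition in (2) fails, pass to a subsequence with $\Delta\sqrt m\,\rho(m)\ge c$. Take $r=1/m$ and $H=(0,\frac14\min(\Delta,1/\rho(m)))$. For at least half of the times $t$, the interval $t+H$ contains neither a sampling time nor an integer. So (11) gives $\Gamma_n\ge cm\min(1,\Delta\rho(m))\ge c\sqrt m$.

If the first condition holds and the second fails, pass to a subsequence with $\delta^2\Delta\ge cm^{-5/2}/F(m^{5/4})$. Choose $H$ and $r$ as follows.

- For $\alpha>0$, take $H=(0,m^{-5\alpha/4})$ and $r=c_4m^{-5/4}$. Since $\Delta\le m^{-\alpha-1/2}\le m^{-5\alpha/4}$, we have $N(s,t)\le2m^{-5\alpha/4}/\Delta$.
- For $\alpha=0$, take $H=(m^{-1/2},m^{-1/4})$ and $r^2=c_4m^{-5/2}/((s-t)\ln^2m)$. Since $\Delta\le m^{-1/2}$, we have $N(s,t)\le2(s-t)/\Delta$. Moreover $\rho(1/r)\asymp\ln m$.

In both cases, for $c_4$ small, $r\le1/m$, $r^2N\le c_2\delta^2$ and $\int_H\rho(1/r)\le C$. The integral in (11) has order $m^{-5/2}$. Hence $\Gamma_n\ge c\sqrt m$, and $D_n$ does not tend to $0$. □

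## 8. Appendix

The first lemma uses a standard Gaussian interpolation; compare Götze (1991).

**Lemma 8.1.** *Let $W=\sum X_i$ be a sum of independent centered vectors with $\Sigma=\mathrm{Cov}(W)\ge\mathrm{Id}/4$, and let $\zeta\sim\mathcal N(0,\mathrm{Id})$ be independent of them. The law of $W+\sqrt\epsilon\,\zeta$ is within $C\epsilon^{-1/2}\sum\mathbb E|X_i|^3$ of $\mathcal N(0,\Sigma+\epsilon\,\mathrm{Id})$ in total variation, where $C$ is universal.*

*Proof.* For measurable $g$ with $|g|\le1$, let $g_s$ be its convolution with $\mathcal N(0,s\Sigma+\epsilon\,\mathrm{Id})$. The third derivatives of $g_s$ in unit directions are bounded by $C(\epsilon+s/4)^{-3/2}$. The derivative of $s\mapsto\mathbb Eg_s(\sqrt{1-s}\,W)$ is
$$\frac12\sum_i\mathbb E\Big[\mathrm{tr}\big(\mathrm{Cov}(X_i)\nabla^2g_s(\sqrt{1-s}\,W)\big)-\frac{X_i\cdot\nabla g_s(\sqrt{1-s}\,W)}{\sqrt{1-s}}\Big].$$
Expand the $i$-th term around $\sqrt{1-s}\,(W-X_i)$. The terms with first and second derivatives cancel in expectation, and the remainder is at most $C(\epsilon+s/4)^{-3/2}\mathbb E|X_i|^3$. Integrate over $s\in(0,1)$. □

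The next argument is in the spirit of the comparison inequalities of Alon and Yuster (1995).

**Lemma 8.2.** *For the spans and the function $\bar w$ used in Section 7.5 for Theorem 4.1,*
$$T\Lambda_n\le\iint_{|s-t|\le1}\bar w\le C\iint_{\lceil s\rceil=\lceil t\rceil}w+CT\eta\le CT(\Lambda_n+\eta).$$

*Proof.* Only the middle inequality needs proof. Fix $v\in(0,1)$. Form groups of consecutive spans, ending a group as soon as it contains more than $\gamma/v$ sampling times. If $\bar w(s,t)\ge v$, the spans counted by $\bar N(s,t)$ contain no completed group. The indices of the groups of $s$ and $t$ then differ by at most $11$.

Cut the groups at the integers into pieces $P$. The set $\{\bar w\ge v,\ |s-t|\le1\}$ pairs each piece with a bounded number of pieces. By $2|P||P'|\le|P|^2+|P'|^2$, its area is at most $C\sum|P|^2$.

Split each group into three intervals: the union of all its spans but the last, the initial part of length at most $\eta$ of the last span, and the remainder. Two points of the first interval satisfy $N\le\gamma/v$. Two points of the third satisfy $N\le\gamma$, by the rule that ends a span. In both cases $w\ge v$. Hence
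$$\sum|P|^2\le3\iint_{\lceil s\rceil=\lceil t\rceil}1\{w\ge v\}+3T\eta.$$
Integrate over $v$. □

The last lemma bounds a filtering error by a mutual information, an idea that goes back to Duncan (1970). We use two published results.

**(a)** (Guo, Shamai and Verdú (2005).) If $S$ has finite variance and $\varepsilon$ is an independent standard Gaussian variable, then $\mathbb E\,\mathrm{Var}(S\mid S+\delta\varepsilon)\le2\delta^2I(S;S+\delta\varepsilon)$. This follows from their identity $I=\frac12\int_0^{\delta^{-2}}\mathrm{mmse}$, since the mmse is nonincreasing.

**(b)** (Aurzada and Dereich (2009), Theorem 1.1 with $p=s=2$.) Let $X$ be a Lévy process without Brownian part, with Lévy measure $\upsilon$, and let $u>0$. There is a discrete random function $\hat X$ with $\mathbb E\int_0^1(X-\hat X)^2\le Cu^{-2}$ and entropy at most $C\int(\min(1,u^2x^2)+\ln_+|ux|)\,\upsilon(dx)$, whenever this integral is finite. The constant $C$ is universal.

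**Lemma 8.3.** *Under the assumptions of Theorem 3.1, let $\Delta\le1$ and $U_j=L_{j\Delta}+\delta\varepsilon_j$ for $j\ge0$. Let $v_k$ be the least mean squared error, under $\tilde{\mathbb P}$, of a translation equivariant estimator of $L_{k\Delta}$ from $U_0,\dots,U_k$. Then, for $u\ge2$,*
$$\Delta\sum_{1\le k\le1/\Delta}v_k\le C\big(\delta^2\Delta F(u)+u^{-2}\big).$$

*Proof.* We may assume $\delta>0$. Put $S_k=L_{k\Delta}-\delta\varepsilon_0$ and $V_k=U_k-U_0=S_k+\delta\varepsilon_k$, for $1\le k\le1/\Delta$. Equivariant estimators have the form $U_0$ plus a function of $V_1,\dots,V_k$. Hence $v_k=\tilde{\mathbb E}\,\mathrm{Var}(S_k\mid V_1,\dots,V_k)$. Applying (a) conditionally on the past, and then the chain rule, gives $\sum v_k\le2\delta^2I(S;V)$.

Let $\hat S$ be a discrete vector such that $(S,\hat S)$ is independent of $(\varepsilon_k)_{k\ge1}$. Then $I(S;V)\le H(\hat S)+I(S;V\mid\hat S)$. Comparing the conditional law of $V$ with $\mathcal N(\hat S,\delta^2\mathrm{Id})$ bounds the last term by $\tilde{\mathbb E}|S-\hat S|^2/(2\delta^2)$. Therefore
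$$\Delta\sum v_k\le2\delta^2\Delta H(\hat S)+\Delta\,\tilde{\mathbb E}|S-\hat S|^2. \tag{12}$$

Under $\tilde{\mathbb P}$, the Lévy density is at most $C\nu_0$. By (b), after rescaling time, there is $\hat L$ with entropy at most $CF(u)$ and $\tilde{\mathbb E}\int_0^2(L-\hat L)^2\le Cu^{-2}$. By averaging, some $s\in[0,\Delta]$ satisfies
$$\Delta\sum_k\tilde{\mathbb E}(L_{s+k\Delta}-\hat L_{s+k\Delta})^2\le Cu^{-2}.$$
By stationarity of increments, we may realize $S_k$ as $L_{s+k\Delta}-(L_s+\delta\varepsilon_0)$. Round $L_s+\delta\varepsilon_0$ to the grid $u^{-1}\mathbb Z$. Its variance is bounded, so the rounded value has entropy at most $C\ln u\le CF(u)$. Let $\hat S_k$ be $\hat L_{s+k\Delta}$ minus this rounded value. Inequality (12) gives the result. □
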